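# Learning to Deter from Few Crimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many crimes must a court see before it can deter efficiently? In the model of Chen and Sigstad (2022), the optimal punishment rule is learned from infinitely many offenders. We show that one crime can be enough, and we find the exact order of the cost of learning for every fixed number of crimes. We assume finitely many evidence values, rational agents, and observed crimes. The court knows the evidence distribution of the innocent and one rule that deters with slack. If all $T$ agents profit equally from crime, a court that allows $c$ crimes can hold total excess punishment to order $T^{3/2^{c+1}}$ for large $T$. With three or more evidence values, no court can guarantee a smaller order. For random profits with a known polynomial lower bound on the upper tail, we prove matching bounds at every confidence level strictly between one half and one. For uniform profits the exponent is $10/(5c+7)$. The exponents do not grow with the number of evidence values, but the required horizon can grow exponentially.

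## 1 Introduction

A court that deters crime destroys its own training data. To weigh a piece of evidence, an algorithm compares how often it appears among the guilty and among the innocent. When everybody obeys the law, the first group is empty.

Chen and Sigstad (2022) meet this problem in their study of machine learning in courts. They show that punishing on predicted guilt can undermine deterrence, and that a corrected predictor trained on evidence alone implements the optimal non-discriminatory rule. To train it, they assume an infinite sample in which a small share of agents offend whatever the sanction. The optimal rule is thus learned from infinitely many crimes.

In this paper, we ask how far that number can be reduced. We remove the irrational offenders and let a court face $T$ rational agents, one at a time. Evidence takes finitely many values. The court knows how evidence is distributed among the innocent, and it inherits a rule that is harsher than deterrence requires. It knows neither the evidence distribution of the guilty nor the largest profit from crime. It observes whether each agent offends. We measure its performance by the punishment of innocents in excess of the optimal rule.

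A court that learns only from the evidence left by a bounded number of offenders can suffer excess punishment proportional to $T$. But compliance is also informative, and it costs no crime. We construct a schedule of slowly softening rules under which the *date* of the first crime reveals an almost optimal rule. When all agents profit equally from crime, this court sees at most one crime and has excess punishment of order $T^{3/4}$. It never looks at the offender's evidence. For large $T$, each further crime halves the exponent.

Can any court do better? Our main result is that it cannot. An example with three evidence values forces the same exponents on every court, including those that randomize and use all past evidence. We prove both bounds also for random profits, provided the court knows a polynomial lower bound on the share of agents near the largest profit. The guarantees then hold with any fixed probability strictly between one half and one. With uniform profits, the exponent falls only like $2/c$ in the number of crimes $c$. With thinner tails, it converges to a positive limit. A second example shows that the horizon must be exponentially long in the number of evidence values when the number of crimes is fixed.

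Our results relate to several literatures. Approaching an unknown threshold from the safe side is the idea of the egg-dropping puzzle. Sabato, Sarwate, and Srebro (2013) use it to learn a threshold with one costly label, and a rectangle with two per dimension. Debenedetti, Carlini, and Tramèr (2023) spend one costly query on each line search against a classifier. Kleinberg and Leighton (2003) obtain regret of order $\log\log T$ in pricing by squaring the step size after each rejection. Our use of the second and later crimes adapts their search. Our use of the first crime draws on scoring rules (Savage 1971; Lambert, Pennock, and Shoham 2008). The new steps are to hide a scoring rule in a sequence of punishment rules, so that one failure solves a multidimensional design problem, and to prove that the resulting rates are optimal.

In online contract design with hidden and unrestricted actions, Ai, Simchi-Levi, and Zhong (2026), improving on Zhu et al. (2023), show that regret with $d$ outcomes is $T^{d/(d+1)}$ up to logarithms. Poiani, Bernasconi, and Celli (2026) study two actions. These regret guarantees do not restrict how often the undesired action is taken, and the feedback differs from ours. Work on safe learning does restrict violations, but typically observes a noisy measurement of the slack in the constraint (Usmanova, Krause, and Kamgarpour 2019). A court sees no such measurement when an agent complies.

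Section 2 sets up the model. Section 3 constructs the court, and Section 4 gives the lower bounds. Section 5 concludes. Proofs are in the appendix.

## 2 A Model of Learning to Deter

Agents $t=1,\dots,T$ arrive in sequence. An innocent agent produces evidence with distribution $P_0$, and a guilty agent produces evidence with distribution $P_1$. Both are distributions on a set $\mathcal Z$ of $d$ values, and $P_0$ has full support. The *strength* of evidence $z$ is $s(z)=P_1(z)/P_0(z)$. As in Section 3.1 of Chen and Sigstad (2022), evidence has been separated from fixed characteristics, and its distribution given the action is the same for everyone.

We normalize the maximal punishment to one, so a *rule* is a function $\pi:\mathcal Z\to[0,1]$. Its *deterrence* and its *wrongful punishment* are

$$D(\pi)=\sum_z\pi(z)\,[P_1(z)-P_0(z)],\qquad W(\pi)=\sum_z\pi(z)P_0(z).$$

Agent $t$ has a private profit from crime $\Pi_t>0$. Profits are independent and identically distributed, and $\bar\Pi$ is the top of their support. The agent sees the rule $\pi_t$ that will apply to her and offends if and only if $\Pi_t>D(\pi_t)$.

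A *court* chooses $\pi_t$, possibly at random, after observing the actions and evidence of all earlier agents. It knows $T$ and $P_0$. The latter is what an infinite training sample reveals in a society without crime. It does not know $P_1$ or $\bar\Pi$. We make two assumptions.

**Assumption 1.** *The court knows a rule $\pi^0$ and a number $\gamma>0$ such that $\gamma\le\bar\Pi\le D(\pi^0)-\gamma$.*

One can think of $\pi^0$ as an existing law that is too harsh. It allows the court to start without provoking a crime.

**Assumption 2.** *The court knows $p>0$ and $\beta\ge0$ such that $\Pr[\Pi_t>\bar\Pi-u]\ge pu^\beta$ for $0<u\le1$.*

Equal profits satisfy this with $\beta=0$, and uniformly distributed profits with $\beta=1$. A larger $\beta$ allows the agents who are hardest to deter to be rarer.

### 2.1 Optimal Deterrence

The benchmark is Chen and Sigstad's optimal non-discriminatory rule, which deters everybody at the lowest cost:

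$$W^*=\min\{W(\pi):D(\pi)\ge\bar\Pi\}.$$

**Definition 1.** The court's *excess punishment* is $R_T=\sum_{t=1}^T\max\{W(\pi_t)-W^*,0\}$.

For an ordering $\sigma$ of $\mathcal Z$ and $v\in[0,1]$, let $\pi_{\sigma,v}$ be the rule obtained by raising punishments from zero to one, one evidence value at a time in the order $\sigma$, until $W=v$. Let $\sigma^*$ order the evidence from strongest to weakest. By the Neyman–Pearson lemma, $\pi_{\sigma^*,v}$ maximizes $D$ among rules with $W=v$. Thus $\pi_{\sigma^*,W^*}$ is optimal. The court needs to learn an ordering and a number.

### 2.2 Training on Offenders

The following example will be used twice.

**Example 1.** Let $\mathcal Z=\{0,1,2\}$ with $P_0$ uniform. Nature draws $(x,y)$ uniformly from the union of the squares

$$Q_-=[0.2,0.3]\times[0.4,0.5],\qquad Q_+=[0.7,0.8]\times[0.4,0.5],$$

and sets

$$P_1=\Big(0,\frac{1+x}{3},\frac{2-x}{3}\Big),\qquad \Pi_t=\frac{y-U_t}{3}.$$

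The $U_t\ge0$ are independent of each other and of $(x,y)$, with $\Pr[U_t<u]=H(u)\equiv\min\{1,(4u)^\beta\}$ for $u>0$.

Profits are equal when $\beta=0$ and uniform when $\beta=1$. For every $(x,y)$, Assumptions 1 and 2 hold with $\pi^0=(0,1,1)$, $\gamma=1/10$, and $p=1$. Distinct strengths differ by at least $0.4$. The example extends to any $d>3$ by splitting the value $0$ into equally likely values. In the proofs, $\pi(0)$ then denotes the average punishment at these values.

Chen and Sigstad's evidence-based rule punishes according to $s(z)$. With $P_0$ known, the natural way to learn it is to estimate $P_1$ from past offenders.

**Definition 2.** A court is *trained on offenders* if its rule depends only on its initial information, an initial random draw, and the list of evidence produced by earlier offenders.

**Proposition 1.** *Fix $\beta\ge0$, an integer $c\ge1$, and $\delta\in(0,1)$. There is $\kappa>0$ such that in Example 1, for all large $T$, every court trained on offenders satisfies*

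$$\Pr[\text{at most } c \text{ crimes and } R_T<\kappa T]\le\delta.$$

Such a court can reach only finitely many rules with $c$ crimes, however long it operates.

## 3 Learning from Compliance

A court can do much better by changing the rule while agents comply. Define

$$a_1=\frac1{3+2\beta},\qquad a_{j+1}=\frac{1+2a_j}{1+\beta}\quad(j\ge1),\qquad e_c=\frac1{1+a_c}.$$

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. Fix an integer $c\ge1$ and $\delta\in(0,1)$. There is a court such that, for all $T\ge T_0$,*

$$\Pr[\text{at most } c \text{ crimes and } R_T\le CT^{e_c}]\ge1-\delta.$$

*The constant $C$ depends only on $c,\delta,\beta,p,\gamma$, and $P_0$. So does $T_0$ when $c=1$. When $c\ge2$, $T_0$ also depends on the smallest gap between distinct strengths, which the court need not know. If profits are equal, the event has probability one.*

The exponents do not depend on $d$. Table 1 shows some values. As $c$ grows, $e_c$ tends to zero if $\beta\le1$ and to $1-1/\beta$ if $\beta>1$.

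**Table 1: The exponent $e_c$**

| Profits | One crime | Two crimes | Three crimes | $c$ crimes |
|---|---|---|---|---|
| Equal ($\beta=0$) | $3/4$ | $3/8$ | $3/16$ | $3/2^{c+1}$ |
| Uniform ($\beta=1$) | $5/6$ | $10/17$ | $5/11$ | $10/(5c+7)$ |
| Thin tail ($\beta=2$) | $7/8$ | $7/10$ | $21/34$ | above $1/2$ |

### 3.1 The First Crime

Suppose the court cycles through a menu of rules while slowly softening all of them. The first crime then points to the least deterrent rule on the menu. We design the menu so that this rule names the optimal one.

Let $v_0=W(\pi^0)$. For each ordering $\sigma$ and each $v\in[0,v_0]$, define a function $r_{\sigma,v}:\mathcal Z\to[0,2]$ and a *score* by

$$r_{\sigma,v}=\int_v^{v_0}\pi_{\sigma,u}\,du+\int_0^1\pi_{\sigma,u}\,du,\qquad S(\sigma,v)=D(r_{\sigma,v})+v\bar\Pi.$$

The score is maximized at $(\sigma^*,W^*)$. The court cannot compute it, since it depends on $P_1$ and $\bar\Pi$. But with $\rho=\gamma/5$ and any severity $q\in[0,1]$, the court can announce the rule

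$$\pi^q_{\sigma,v}=\frac{q\pi^0+\rho\,(2-r_{\sigma,v})}{1+2\rho+\rho v}.$$

This rule takes values in $[0,1]$. Since $D$ is linear and vanishes on constants,

$$(1+2\rho+\rho v)\,[D(\pi^q_{\sigma,v})-\bar\Pi]=qD(\pi^0)-(1+2\rho)\bar\Pi-\rho S(\sigma,v).\tag{1}$$

As $q$ falls, the first rule that stops deterring is therefore the one with the highest score.

To see where $3/4$ comes from, take equal profits. Finding $W^*$ to within $\varepsilon$ uses about $1/\varepsilon$ values of $v$. The score is quadratic near its maximum, so $q$ falls in steps of $\varepsilon^2$. The search takes of order $\varepsilon^{-3}$ agents, and the remaining agents bear excess punishment of order $T\varepsilon$. The two costs balance at $\varepsilon=T^{-1/4}$.

### 3.2 Later Crimes

For large $T$, the first crime identifies the ordering exactly and $W^*$ approximately. The court then moves down the rules $\pi_{\sigma^*,v}$ until the next crime, steps back, and repeats with a smaller step. These searches are cheap, because every rule they use is almost optimal. With random profits, each rule must be applied to several agents before the court can trust it. This is why $\beta$ enters the exponents.

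## 4 Limits to Learning

### 4.1 The Exponents Cannot Be Improved

The court in Proposition 2 is deterministic and uses only the dates of crimes. The next result shows that no other court has a better exponent.

**Proposition 3.** *Fix $\beta\ge0$, an integer $c\ge1$, and $\delta\in(0,1/2)$. There is $\kappa>0$ such that in Example 1, for all large $T$, every court satisfies*

$$\Pr[\text{at most } c \text{ crimes and } R_T\le\kappa T^{e_c}]\le\tfrac12+\delta.$$

The probability averages over $(x,y)$, so the bound also holds at some fixed $(x,y)$. Together, Propositions 2 and 3 show that $T^{e_c}$ is the best order that can be guaranteed at any confidence level strictly between one half and one. The term one half reflects that the court can guess which evidence is strongest.

The proof is geometric. Each announced rule draws a line in the $(x,y)$ plane, and compliance excludes the parameters above it. The first crime places the truth in the cap cut off by the last line. Unless the court has guessed correctly, the cap must be short to be informative about $W^*$. We show that a convex region cannot be consumed by a small number of short caps.

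With equal profits and one crime, a court that knew the ordering could obtain $T^{1/2}$ by the search of Section 3.2. Not knowing which of two evidence values is stronger raises the exponent to $3/4$. Further evidence values do not raise it again.

### 4.2 Rich Evidence

The number of evidence values does affect the constant in Proposition 2, since our menu contains $d!$ orderings. Some exponential dependence is unavoidable.

**Proposition 4.** *For every odd $d\ge3$, there is a prior over $P_1$, with equal profits and Assumption 1 holding for $\gamma=1/4$, such that for all $T>c\ge1$ every court satisfies*

$$\Pr\Big[\text{at most } c \text{ crimes and } R_T<\frac{T-c}{12}\Big]\le(dT)^{c+1}e^{-(d-1)/144}.$$

For fixed $c$, a court in this example needs a horizon exponential in $d$ before its average excess punishment can be small.

## 5 Conclusions

Under Assumptions 1 and 2, a court can approach optimal deterrence without a standing population of offenders. One crime is enough for average excess punishment to vanish, and $T^{e_c}$ is the exact worst-case order of the cost of allowing only $c$ crimes.

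The construction relies on an ideal setting. It applies different rules to similar defendants, requires that crimes be observed, and would misread an irrational crime as a signal. The lower bounds hold despite these favorable conditions. We have not determined the best rate for $c\ge2$ when the gap between strengths shrinks with $T$, nor the best dependence of the constant on $d$.

## A Proofs

We first record some facts. By induction, for all $j\ge1$,

$$(\beta-1)a_j<1\qquad\text{and}\qquad a_{j+1}-a_j=\frac{1-(\beta-1)a_j}{1+\beta}>0.\tag{2}$$

In Example 1, write

$$\ell_\pi(x)=3D(\pi)=x\pi(1)+(1-x)\pi(2)-\pi(0).$$

This affine function has slope in $[-1,1]$, and $\ell_\pi(1/2)\ge-1$. Agent $t$ offends if and only if $y>\ell_{\pi_t}(x)+U_t$. Let $\mu=\max\{x,1-x\}\in[0.7,0.8]$. Then $\ell_\pi(x)\le3\mu W(\pi)$, with equality if only the strongest evidence is punished. Since $y\le\mu$, it follows that $W^*=y/(3\mu)$. We use four facts.

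- **(F1)** $W^*$ has density at most $24$. Indeed, given $x$, it is uniform on an interval of length at least $1/24$.
- **(F2)** If $W(\pi)\le W^*-w$ with $w>0$, then $\ell_\pi(x)\le y-2w$. An agent facing $\pi$ thus offends with probability at least $H(2w)$.
- **(F3)** Along a line of slope $m\le1/4$ within $Q_+$, we have $dW^*/dx=(mx-y)/(3x^2)\le-1/10$. Symmetrically, $dW^*/dx\ge1/10$ along a line of slope $m\ge-1/4$ within $Q_-$.
- **(F4)** $H(u)\le2^\beta H(u/2)$ for $u>0$.

*Proof.* (Proposition 1). Fix the court's initial draw. With at most $c$ crimes, the court uses rules from a fixed set of at most $M=2^{c+1}$ rules. Let $w=\delta/(96M)$. By (F1), except with probability $\delta/2$, each of these rules has $|W(\pi)-W^*|\ge w$.

Suppose this holds and there are at most $c$ crimes. If at least $T/2$ dates have $W(\pi_t)\ge W^*+w$, then $R_T\ge wT/2$. Otherwise at least $T/2$ dates have $W(\pi_t)\le W^*-w$. By (F2), the probability of so many such dates with at most $c$ crimes is bounded by $\Pr[\mathrm{Bin}(\lceil T/2\rceil,H(2w))\le c]$, which tends to zero. Take $\kappa=w/2$. □

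*Proof.* (Proposition 2). Let $B=T^{e_c}$, $\varepsilon_1=1/\lceil B^{a_1}\rceil$, and $\varepsilon_j=B^{-a_j}$ for $j\ge2$. Throughout, $T$ is large. By (2), $\varepsilon_1\ge\dots\ge\varepsilon_c$.

*Step 1: The score.* Write $v^*=W^*$, $\bar s=1/\min_zP_0(z)$, $\varphi_\sigma(v)=D(\pi_{\sigma,v})$, and $\varphi=\varphi_{\sigma^*}$. Each $\varphi_\sigma$ vanishes at $0$ and $1$ and is piecewise linear with slopes $s(z)-1$. Hence $\varphi$ and $\varphi-\varphi_\sigma$ are $\bar s$-Lipschitz. The function $\varphi$ is concave and nonnegative, and $\varphi\ge\varphi_\sigma$.

We have $\varphi(v^*)=\bar\Pi\ge\gamma$ and $\varphi(v_0)\ge\bar\Pi+\gamma$. Thus $\gamma/\bar s\le v^*\le v_0-\gamma/\bar s$, and concavity gives

$$\varphi(v)-\bar\Pi\ge\gamma(v-v^*)\ \text{ on }[v^*,v_0],\qquad\bar\Pi-\varphi(v)\ge\gamma(v^*-v)\ \text{ on }[0,v^*].\tag{3}$$

By the definition of the score,

$$S(\sigma^*,v^*)-S(\sigma,v)=\int_{v^*}^v(\varphi-\bar\Pi)+\int_v^{v_0}(\varphi-\varphi_\sigma)+\int_0^1(\varphi-\varphi_\sigma).\tag{4}$$

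All three terms are nonnegative. The first lies between $\gamma(v-v^*)^2/2$ and $\bar s(v-v^*)^2/2$.

*Step 2: Tests.* To *test* a rule with tolerance $u$, the court applies it to $\lceil\log(c/\delta)/(pu^\beta)\rceil$ agents, stopping if one offends. A crime implies $D(\pi)<\bar\Pi$. Call the rule *deficient* if $D(\pi)\le\bar\Pi-u$. By Assumption 2, a deficient rule passes its test with probability at most $\delta/c$.

The court runs $c$ phases. Each phase tests a list of rules fixed at its start, and ends at its first crime. Call a phase *accurate* if no deficient rule passes. It can be inaccurate only if the first deficient rule on its list passes. So all phases are accurate with probability at least $1-\delta$, and with probability one if profits are equal.

We work on this event. Off it, the court can use $\pi^0$ whenever the instructions below are undefined. If date $T$ arrives during a phase, the court simply stops, and the cost bounds below still apply.

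*Step 3: The first phase.* Write $\varepsilon=\varepsilon_1$. The menu consists of all $(\sigma,v)$ with $v\in[0,v_0]$ a multiple of $\varepsilon$. For $q=1,1-\varepsilon^2,\dots,0$, the court tests $\pi^q_{\sigma,v}$ for every pair on the menu, with tolerance $\varepsilon^2$. This takes $O(\varepsilon^{-3-2\beta})=O(B)$ agents, each contributing at most one to $R_T$.

Let $G(q,\sigma,v)$ be the right side of (1). The factor $1+2\rho+\rho v$ lies in $[1,2]$. Since $\bar\Pi\le1$ and $S\le3$, we have $G(1,\sigma,v)\ge\gamma-5\rho=0$, so no crime occurs at $q=1$. Since $S(\sigma^*,v)\ge0$, we have $G(0,\sigma^*,v)\le-\gamma$, so the list contains a deficient rule. The phase therefore ends with a crime at some $(\hat q,\hat\sigma,\hat v)$ with $\hat q<1$ and $G(\hat q,\hat\sigma,\hat v)<0$.

Every pair on the menu passed at severity $\hat q+\varepsilon^2$. Accuracy gives $G(\hat q+\varepsilon^2,\sigma,v)>-2\varepsilon^2$. As $D(\pi^0)\le1$, this implies $G(\hat q,\sigma,v)>-3\varepsilon^2$. Subtracting,

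$$S(\sigma,v)-S(\hat\sigma,\hat v)\le3\varepsilon^2/\rho$$

for every pair on the menu. One such pair has $\sigma=\sigma^*$ and $|v-v^*|\le\varepsilon$. By (4),

$$S(\sigma^*,v^*)-S(\hat\sigma,\hat v)\le K_0\varepsilon^2,\qquad K_0=3/\rho+\bar s/2.$$

Applying (4) again,

$$|\hat v-v^*|\le\varepsilon\sqrt{2K_0/\gamma},\qquad\int_0^1(\varphi-\varphi_{\hat\sigma})\le K_0\varepsilon^2.\tag{5}$$

A nonnegative $\bar s$-Lipschitz function that vanishes at $0$ and $1$ and has maximum $m$ has integral at least $m^2/\bar s$. Thus $\varphi-\varphi_{\hat\sigma}\le\varepsilon\sqrt{K_0\bar s}$ everywhere. The court sets

$$b_1=\hat v+K\varepsilon,\qquad K=\sqrt{2K_0/\gamma}+\sqrt{K_0\bar s}/\gamma\ge1.$$

Then $v^*+\varepsilon\sqrt{K_0\bar s}/\gamma\le b_1\le v^*+2K\varepsilon\le v_0$. By (3), $\varphi_{\hat\sigma}(b_1)\ge\bar\Pi$. So $\pi_{\hat\sigma,b_1}$ deters everybody.

*Step 4: Later phases.* Suppose $c\ge2$. If $\hat\sigma$ does not order evidence by decreasing strength, it places some $z$ immediately before some $z'$ with $s(z)<s(z')$. Swapping them raises $\int_0^1\varphi_{\hat\sigma}$ by $P_0(z)P_0(z')[s(z')-s(z)]$. Once $T$ is large relative to the smallest gap between distinct strengths, this contradicts (5). Hence $\varphi_{\hat\sigma}=\varphi$.

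Phase $j\ge2$ starts from a known $b_{j-1}\in[v^*,v^*+2K\varepsilon_{j-1}]$. The court tests $\pi_{\hat\sigma,v}$ at the nonnegative values $v=b_{j-1},b_{j-1}-\varepsilon_j,\dots$, with tolerance $\gamma\varepsilon_j$. By (3), no crime occurs while $v\ge v^*$, and every $v\le v^*-\varepsilon_j$ gives a deficient rule. The crime therefore occurs at some $v\in(v^*-2\varepsilon_j,v^*)$. The court sets $b_j=v+2\varepsilon_j$, which lies in $[v^*,v^*+2\varepsilon_j]$.

This phase has $O(\varepsilon_{j-1}/\varepsilon_j)$ tests of $O(\varepsilon_j^{-\beta})$ agents each. Every agent contributes $O(\varepsilon_{j-1})$ to $R_T$. The total is

$$O\big(\varepsilon_{j-1}^2\varepsilon_j^{-1-\beta}\big)=O\big(B^{(1+\beta)a_j-2a_{j-1}}\big)=O(B).$$

*Step 5: The remaining agents.* After phase $c$, the court uses $\pi_{\hat\sigma,b_c}$. This rule deters everybody and adds $O(T\varepsilon_c)=O(TB^{-a_c})=O(B)$ to $R_T$. □

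The proof of Proposition 3 rests on a bound for the depths of successive caps.

**Lemma 1.** *Let $L_1,\dots,L_N$ be affine functions with slopes in $[-1,1]$ and $L_t(1/2)\ge-1$. Let $g_0(x)=2-2|x-1/2|$, $g_t=\min\{g_{t-1},L_t\}$, and $k_t=\max_x[g_{t-1}(x)-g_t(x)]$. Then $\sum_tk_t^{3/2}\le11$.*

*Proof.* Every $g_t$ is concave. Since $L_t(x)\ge-1-|x-1/2|$, we have $g_t=g_0$ when $|x-1/2|\ge3$. All integrals below are over $|x-1/2|\le3$.

Ignore dates with $k_t=0$. The function $f_t=g_{t-1}-g_t$ is positive on an interval of some length $\lambda_t$. It is concave there and vanishes at both ends. Hence $\int f_t\ge k_t\lambda_t/2$. Since $\sum_t\int f_t=\int(g_0-g_N)\le9$, we get $\sum_tk_t\lambda_t\le18$.

On the same interval, $g_t'$ is constant and $f_t'$ integrates to zero. Thus

$$\int(g_{t-1}')^2-\int(g_t')^2=\int(f_t')^2\ge\frac{(\int|f_t'|)^2}{\lambda_t}=\frac{4k_t^2}{\lambda_t}.$$

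Since $\int(g_0')^2=24$, we get $\sum_tk_t^2/\lambda_t\le6$. By Cauchy–Schwarz, $\sum_tk_t^{3/2}\le\sqrt{18\cdot6}<11$. □

*Proof.* (Proposition 3). Let $\eta=\delta/[2^c(2c+1)]$ and $B=\kappa T^{e_c}$. Let $\mathcal E$ be the event that there are at most $c$ crimes and $R_T\le B$. With $a_0=0$ and $\kappa_0=1/10$, define for $j=0,\dots,c$

$$\Delta_j=\kappa_jB^{-a_j},\qquad w_j=\eta\Delta_j/80,\qquad N_j=\lceil5B/w_j\rceil.$$

We choose $\kappa_1,\dots,\kappa_c\in(0,1)$ below, in this order. Neither these constants nor those hidden in $O(\cdot)$ depend on $\kappa$, $T$, or the court. For $B\ge1$, we have $\sum_jN_j=O(B^{1+a_c})=O(\kappa^{1+a_c}T)$. We choose $\kappa$ last, so that $\sum_jN_j\le T$. Let $\tau_j$ be the date of the $j$th crime, with $\tau_0=0$ and $\tau_j=\infty$ if there is no such crime.

*Step 1: Removing the offenders' evidence.* Let $\widetilde\Pr$ be the law of the same process when every agent's evidence is drawn from $P_0$, whatever her action. Agents still offend when $y>\ell_{\pi_t}(x)+U_t$. The likelihood ratio of $\Pr$ to $\widetilde\Pr$ is the product of $s(z)$ over offenders. On $\mathcal E$, it is at most $2^c$.

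Under $\widetilde\Pr$, the evidence sequence and the court's randomization are independent of $(x,y)$ and the $U_t$. We fix both. The court's rule at each date is then a deterministic function of the dates of earlier crimes.

Let $\ell_t$ be the line of the rule used at date $t$ if there has been no crime, and let $L_t=\ell_t+U_t$. Then $\tau_1=t$ exactly when $(x,y)$ lies in the convex set

$$C_t=\{(x,y):y\le L_i(x)\text{ for all }i<t,\ \ y>L_t(x)\}.$$

*Step 2: A lucky guess.* Call the court *lucky* if $\tau_1<\infty$ and one of the following holds:

- $(x,y)\in Q_+$ and $\ell_{\tau_1}$ has slope above $1/4$;
- $(x,y)\in Q_-$ and $\ell_{\tau_1}$ has slope below $-1/4$.

Fix all the $U_t$. Suppose a point of $Q_+$ is lucky at date $t$, and a point of $Q_-$ at date $t'$. For $x\le0.3$, we have $L_t(x)<0.5-0.4/4=0.4$. So all of $Q_-$ lies above $L_t$, and $t'\le t$. Symmetrically, $t\le t'$. This is impossible, since the two slopes differ.

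Thus at most one square contains lucky points, and the court is lucky with probability at most $1/2$. The same bound holds under $\Pr$, because luck is determined before any offender's evidence is drawn.

*Step 3: What the first crime reveals.* On $\{\tau_1<\infty\}$, let the information $\mathcal G_1$ consist of $\tau_1$, the values $U_1,\dots,U_{\tau_1}$, the true square, and the number $y-\ell_{\tau_1}(x)$. It confines $(x,y)$ to a segment parallel to $\ell_{\tau_1}$ in the intersection of $C_{\tau_1}$ with the true square. Let $I_1$ be the projection of this segment on the $x$-axis. Shearing preserves area, so $x$ is uniform on $I_1$ given $\mathcal G_1$.

Define $g_t$ and $k_t$ as in Lemma 1. Both squares lie below $g_0$. So on the part of $C_t$ in either square, $y-\ell_t(x)$ lies in $(U_t,U_t+k_t]$. The points of this part whose segment has projection shorter than $\Delta_1$ have area at most $\Delta_1k_t$. There are two squares and the prior density is $50$. Hence

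$$\widetilde\Pr[\tau_1\le N_0,\ |I_1|<\Delta_1]\le100\,\Delta_1\sum_{t\le N_0}\mathrm E[k_t].\tag{6}$$

We have $k_t=\max\{h_t-U_t,0\}$, where $h_t=\max_x[g_{t-1}(x)-\ell_t(x)]$ is independent of $U_t$. Fix $u>0$. If $h_t\le u$, then $\mathrm E[k_t\mid h_t]\le uH(u)$. If $h_t>u$, then by (F4),

$$\mathrm E[k_t\mid h_t]\le h_tH(h_t)\le\frac{2^{\beta+3/2}}{\sqrt u}\Big(\frac{h_t}2\Big)^{3/2}H\Big(\frac{h_t}2\Big)\le\frac{2^{\beta+3/2}}{\sqrt u}\,\mathrm E[k_t^{3/2}\mid h_t].$$

Lemma 1 now gives

$$\sum_{t\le N_0}\mathrm E[k_t]\le4^\beta N_0u^{1+\beta}+11\cdot2^{\beta+3/2}u^{-1/2}.$$

At $u=N_0^{-2a_1}$, this is $O(N_0^{a_1})=O(B^{a_1})$. We choose $\kappa_1$ so that the right side of (6) is at most $\eta$.

*Step 4: What later crimes reveal.* Let $\mathcal G_j$ add to $\mathcal G_1$ the crime dates and the $U_t$ through date $\tau_j$. On the segment of Step 3, $y-\ell_\pi(x)$ is an affine function of $x$ with slope in $[-2,2]$, for every rule $\pi$. Each observed action therefore restricts $x$ to an interval. Given $\mathcal G_j$, $x$ is uniform on the interval $I_j$ of values consistent with the history, and the later $U_t$ are independent of it with their original law.

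For $j\ge1$, let $\Omega_j$ be the event that the court is not lucky and that

$$\tau_i\le\tau_{i-1}+N_{i-1}\quad\text{and}\quad|I_i|\ge\Delta_i\qquad\text{for }i=1,\dots,j.$$

This event is determined by $\mathcal G_j$. We claim that, for $1\le j<c$ and small enough $\kappa_{j+1}$,

$$\widetilde\Pr[\Omega_j,\ \tau_{j+1}\le\tau_j+N_j,\ |I_{j+1}|<\Delta_{j+1}]\le\eta.\tag{7}$$

Condition on $\mathcal G_j$ and suppose $\Omega_j$ holds. Consider the $N_j$ rules that the court will use after $\tau_j$ if no further crime occurs. Each of these dates removes a piece from what remains of $I_j$, namely the values of $x$ at which that agent offends. If the next crime falls on one of these dates, $I_{j+1}$ is the piece containing $x$.

We bound the expected number of nonempty pieces. Let $h_t$ now denote the supremum of $y-\ell_{\pi_t}(x)$ over what remains before date $t$. The piece is nonempty exactly when $U_t<h_t$. Fix $u>0$. Dates with $h_t\le u$ contribute at most $N_jH(u)$ in expectation.

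By (F4), the other dates contribute at most $2^\beta$ times the expected number of dates with $h_t>u$ and $U_t<h_t/2$. At such a date, the slope bound implies that the piece has length at least $u/4$ or is all that remains. There can be at most $4|I_j|/u+1$ such dates.

A piece shorter than $\Delta_{j+1}$ contains $x$ with probability less than $\Delta_{j+1}/|I_j|$. Since $|I_j|\ge\Delta_j$, the probability in (7) is at most

$$\Delta_{j+1}\Big[\frac{N_j(4u)^\beta}{\Delta_j}+2^\beta\Big(\frac4u+\frac1{\Delta_j}\Big)\Big].$$

Take $u=B^{-a_{j+1}}$. We have $N_j/\Delta_j=O(B^{1+2a_j})$ and $1+2a_j=(1+\beta)a_{j+1}$. Together with (2), this shows that the bracket is $O(B^{a_{j+1}})$. This proves (7).

*Step 5: The court cannot wait.* Let $\Omega_0$ be the sure event and $\mathcal G_0$ the trivial information. We claim that, for $0\le j\le c$ and large $T$,

$$\widetilde\Pr[\Omega_j,\ \tau_{j+1}>\tau_j+N_j,\ R_T\le B]\le\eta.\tag{8}$$

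Condition on $\mathcal G_j$ and suppose $\Omega_j$ holds. Then $\tau_j+N_j\le T$. The conditional density of $W^*$ is at most $10/\Delta_j$, by (F1) if $j=0$ and by (F3) otherwise.

Consider again the next $N_j$ rules in the absence of crime. Each satisfies $|W(\pi)-W^*|<w_j$ with probability at most $20w_j/\Delta_j=\eta/4$. By Markov's inequality, more than half of them do so with probability at most $\eta/2$. Otherwise, one of two cases applies.

- At least $N_j/4$ of the rules have $W(\pi)\ge W^*+w_j$. If no crime occurs on these $N_j$ dates, then $R_T\ge N_jw_j/4>B$.
- At least $N_j/4$ of the rules have $W(\pi)\le W^*-w_j$. By (F2), no crime occurs with probability at most $\exp[-N_jH(2w_j)/4]$. The product $N_jH(2w_j)$ is at least a constant times $B^{1-(\beta-1)a_j}$, which diverges by (2), and also for $j=0$. So this probability is at most $\eta/2$ for large $T$.

This proves (8).

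*Step 6: Counting crimes.* Suppose the court is not lucky, $R_T\le B$, and none of the $2c+1$ events in (6), (7), and (8) occurs. By induction, $\Omega_1,\dots,\Omega_c$ hold, and $\tau_{c+1}\le\sum_jN_j\le T$. There are then more than $c$ crimes. Thus $\widetilde\Pr[\mathcal E\text{ and not lucky}]\le(2c+1)\eta$. By Steps 1 and 2,

$$\Pr[\mathcal E]\le\tfrac12+2^c(2c+1)\eta=\tfrac12+\delta.\qquad\square$$

*Proof.* (Proposition 4). Write $d=2m+1$. The evidence consists of a value $0$ and $m$ pairs of values. Let $P_0(0)=1/2$, and give each other value probability $1/(4m)$. Nature selects one member of each pair, independently and uniformly, and $P_1$ is uniform on the selected values. All profits equal $1/4$. The rule that punishes fully at every value except $0$ has $D=1/2$, so Assumption 1 holds with $\gamma=1/4$.

For a rule $\pi$, let $\pi_+$ and $\pi_-$ be its averages over the selected and unselected members of the pairs. Then

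$$D(\pi)\le\frac{3\pi_+-\pi_-}4,\qquad W(\pi)\ge\frac{\pi_++\pi_-}4,$$

with equalities when $\pi(0)=0$. Thus $W^*=1/12$.

On the event in the proposition, some date without a crime has $W(\pi_t)<1/6$. That rule satisfies $3\pi_+-\pi_-\ge1$ and $\pi_++\pi_-<2/3$, so $\pi_+-\pi_->1/6$. For a fixed rule, $\pi_+-\pi_-$ is an average of $m$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, it exceeds $1/6$ with probability at most $e^{-m/72}$.

Fix the court's randomization and the evidence each agent would produce if innocent. Both are independent of nature's selection. The court's rule is then determined by the current date and by the dates and evidence of earlier crimes. With at most $c$ crimes, this leaves at most $T(1+2mT)^c\le(dT)^{c+1}$ rules. A union bound completes the proof. □
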